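\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\eps{\varepsilon}
\newcommand\Z{\mathbb Z}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Li}{Li}
\newcommand\binstretch{\textsc{Online Bin Stretching}\xspace}
\newcommand\algo{\textsc{Algorithm}\xspace}
\newcommand\adversary{\textsc{Adversary}\xspace}
\newcommand\rogame{\textsc{Rounded Game}\xspace}

\title{Counting Inequivalent Histories in the Rounded Game\\ for Online Bin Stretching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule height 1.5pt
\vspace{4ex}

In \binstretch, a problem due to Azar and Regev~\cite{AR},
items that are promised to fit into $m$ unit bins must be placed one at a time
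into $m$ bins of size $\alpha$, with $\alpha$ as small as possible.
For two bins the answer is $4/3$~\cite{KK}, so we study $m\ge3$.
The optimal $\alpha$ then lies between $4/3$~\cite{AR} and $3/2$~\cite{BA},
and it is at most $139/93$ for large $m$~\cite{BL}.

For small $m$, much of the progress has come from computer search.
Gabay et al.~\cite{GA}, Böhm and Simon~\cite{BO} and Lhomme et al.~\cite{LR}
found lower bounds in this way.
Lieskovský~\cite{Li} found algorithms by solving a finite game of granularity $k$,
called \rogame, and Lhomme et al.~\cite{LC} proved that its value converges
to the optimum as $k$ grows.

A state of \rogame includes a \emph{history}, which records the rounded items seen so far.
This is a multiset of positive integers that fits into $m$ bins of size $k-1$.
Storing all states takes too much memory, so the cache of~\cite{Li} compares histories,
putting $H\le H'$ when the items of $H$ fit into bins whose sizes are the items of $H'$.
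We ask how far such savings can go.
\emph{How many histories are really different,
and what is the strongest valid way to compare two of them?}

The closest earlier work we know of concerns the two-bin analogue of the first question.
Erdős asked how many distinct sets of subset sums arise from the $p(n)$ partitions of $n$.
Deléglise, Erdős, Nicolas and Sárközy~\cite{DEN,NS} placed this number
between $p(n)^{0.361}$ and $p(n)^{0.773}$,
and Aval~\cite{Av} lowered the second exponent to $0.768$.
We know of no such result for more bins.

Call two histories \emph{equivalent} if exactly the same multisets of items
can be added to them without exceeding $m$ bins.
Let $P=P(m,k)$ be the number of histories
and $Q=Q(m,k)$ the number of equivalence classes.
We determine $\ln Q$ asymptotically both when $m/k\to0$ and when $m/k\to\infty$. Put
\[
 f_j(y)=\ln\sum_{i=0}^{j}e^{-iy},\qquad
 g_j=\max_{u>0}\int_u^{2u}f_j(y)\,dy,\qquad
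 \gamma_m=\max_{1\le j<m}\Bigl(1-\frac jm\Bigr)g_j,\qquad
 \rho_m=\frac{\sqrt{6\gamma_m}}{\pi}.
\]

\begin{theorem}\label{thm:fine}
Let $m\ge3$ and $m/k\to0$, where $m$ may be fixed or growing. Then
\[
 \ln P=(1+o(1))\,\pi\sqrt{2mk/3}\qquad\text{and}\qquad Q=P^{\rho_m+o(1)},
\]
and \rogame with any target bin size $s\le2k$ can be solved in time $P^{\rho_m+o(1)}$.
The exponents $\rho_m$ increase with $m$ and tend to $1/\sqrt5$.
\end{theorem}

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
Number of bins & 3 & 4 & 5 & 6 & 7 & 8 & limit\\
Exponent $\rho_m$ (rounded) & 0.295 & 0.313 & 0.323 & 0.335 & 0.347 & 0.355 & 0.447\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:many}
For $m\ge k\ge4$ we have, with absolute implied constants,
\[
 \ln P=(k-1)\ln(m/k)+O(k)\qquad\text{and}\qquad
 \ln Q=\lfloor k/2\rfloor\ln(m/k)+O(k).
\]
In particular, $Q=P^{1/2+o(1)}$ if $k\to\infty$ and $m/k\to\infty$.
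\end{theorem}

If $4/3\le s/k\le3/2$, both estimates of $Q$ remain true when we identify all histories
that the \emph{winner of the game} cannot tell apart, in the sense of Section~\ref{sec:def}.

Theorem~\ref{thm:many} rests on our answer to the second question.
Let $\overline H$ be the multiset of the numbers $k-1-x$ for $x\in H$, with zeros omitted.

\begin{theorem}\label{thm:order}
If $H$ and $\overline{H'}$ together fit into $|H'|$ bins of size $k-1$,
then, for every $m$, any multiset that can be added to $H'$ without exceeding $m$ bins
can also be added to $H$.
For each $m\ge|H'|$ the converse holds as well.
\end{theorem}

We obtain no new stretching factor, and our counts are asymptotic.
For $m=\Theta(k)$ we show only that $\ln P$ and $\ln Q$ are both $\Theta(k)$.
The lower bounds concern summaries of the history that are valid for all fill levels.
They do not bound the running time of a search that prunes states.

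\section{Defining equivalent histories}\label{sec:def}

Let $K=k-1$. Items are integers in $[1,K]$ and offline bins have size $K$.
For a multiset $H$, let $|H|$ be its number of items, $\vol(H)$ their sum
and $\opt(H)$ the least number of bins they fit into.
The \emph{values} of $H$ are its distinct elements.
We write $H+F$ for the union of multisets,
and we say that $H$ \emph{fits} if $\opt(H)\le m$.

We use the rules of \rogame from~\cite{Li}, with the tests for cheating made after every round.
A state is a pair $(L,H)$ with fill levels $L\in\{0,\dots,s-1\}^m$.
\adversary names a class $c\in\{0,\dots,K\}$ and an overflow vector $o\in\{0,1\}^m$,
which must be all ones if $c=0$.
\algo picks a bin $i$, the level $L_i$ grows by $c+o_i$, and $c$ joins $H$ unless it is zero.
\algo wins as soon as $\sum_iL_i\ge mk$ or $H$ does not fit.
Failing that, \adversary wins as soon as some level reaches $s$.

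Write $H\preceq_mH'$ if $H+F$ fits whenever $H'+F$ does.
Thus $H$ and $H'$ are equivalent if $H\preceq_mH'\preceq_mH$.
The rules use the history only to ask whether it fits.
Hence, if $H\preceq_mH'$, a winning strategy of \algo from $(L,H)$ also wins from $(L,H')$.

Call $H$ and $H'$ \emph{interchangeable} if $(L,H+F)$ and $(L,H'+F)$
have the same winner for all $L$ and $F$.
Equivalent histories are interchangeable,
so our upper bounds on $Q$ also bound the number of classes of interchangeable histories.
The next lemma transfers our lower bounds.

\begin{lemma}\label{lem:game}
Let $m\ge3$, $k\ge4$ and $4/3\le s/k\le3/2$.
If $F$ contains an item $c\ge3k/4$ and exactly one of $H+F$ and $H'+F$ fits,
then $H$ and $H'$ are not interchangeable.
\end{lemma}

\begin{proof}
It suffices to find $L$ such that \adversary wins from $(L,G)$ exactly when $G+\{c\}$ fits.
Call $s-1-L_i$ the room of bin $i$. The assumptions give
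\[
 c\le k-1\le m(s-k-1)+2\le mk/2\le(m-1)c.
\]
We can therefore give room $c$ to bins 1 and 2, and room between $0$ and $c$ to the others,
so that the rooms of bins $2,\dots,m$ add up to $m(s-k-1)+2$.
Then $\sum_iL_i=mk-c-2$.

If $G+\{c\}$ fits, \adversary wins by sending class $c$ with an overflow in every bin.
Otherwise it loses at once unless its first class is below $c$.
\algo puts that item into bin 2, which raises the level by between $1$ and $c$,
and puts all later items into bin 1.
If bin 1 reaches level $s$, the levels have grown by at least $c+2$ in total, and \algo wins.
\end{proof}

\section{Comparing histories}\label{sec:order}

We start from a standard exchange argument, as in the reductions of Martello and Toth~\cite{MT}.
If items $x$ and $K-x$ lie in different bins, we can swap $x$ with the companions of $K-x$.
So some optimal packing gives this pair a bin of its own. By induction,
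\begin{equation}\label{eq:cancel}
 \opt(G+H+\overline H)=\opt(G)+|H|\qquad\text{for all $G$ and $H$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
If $\opt(H+\overline{H'})\le|H'|$, then for every $F$,
\[
 \opt(H+F)+|H'|=\opt(H+\overline{H'}+H'+F)\le|H'|+\opt(H'+F).
\]
For the converse, let $F$ consist of $\overline{H'}$ and $m-|H'|$ copies of $K$.
Then $H'+F$ fits, and $H+F$ fits only if $\opt(H+\overline{H'})\le|H'|$.
\end{proof}

This test is a single instance of bin packing, and it accepts whenever $H\le H'$.
It accepts more: for $K=10$ it gives $\{2,10\}\preceq_m\{6,6\}$,
because $\{2,10,4,4\}$ fits into two bins.

Call a multiset \emph{reduced} if no two of its items add up to $K$.
By~\eqref{eq:cancel}, replacing such a pair by one item $K$ gives an equivalent history.
So every class contains a reduced history.

\begin{lemma}\label{lem:reduced}
If $H$ and $H'$ are reduced, have at most $n$ items each,
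and satisfy $H\preceq_nH'\preceq_nH$, then $H=H'$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:order}, $\opt(H+\overline{H'})\le|H'|$ and $\opt(H'+\overline H)\le|H|$.
By~\eqref{eq:cancel}, both inequalities survive the deletion of a common item from $H$ and $H'$,
so assume there is none.
Comparing volumes gives $\vol(H)=\vol(H')$, and so both packings fill their bins exactly.

Let $Y$ consist of the items of $H+\overline{H'}$ smaller than $K$.
Then $\overline Y$ consists of the items of $H'+\overline H$ smaller than $K$.
No two items of $Y$ add up to $K$, since $H$ and $H'$ are reduced and disjoint,
and the same holds for $\overline Y$.
A bin filled by such items therefore holds at least three of them. Hence
$K|Y|=\vol(Y)+\vol(\overline Y)\le\frac23K|Y|$, and $Y$ is empty.
Now $H$ and $H'$ consist of copies of $K$ and have equal volumes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
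Let $r=\lfloor k/2\rfloor$, so that $r-1$ item sizes lie below $K/2$.
We show for all $m\ge3$ and $k\ge4$ that
\begin{equation}\label{eq:binom}
 \binom{m+K}{K}\le P\le e^K\binom{m+K}{K},\qquad
 \binom{m-1+r}{r}\le Q\le2^re^K\binom{m+r}{r}.
\end{equation}
The theorem, and our statement about $m=\Theta(k)$,
then follow from $(a/b)^b\le\binom ab\le(ea/b)^b$.

Any $m$ or fewer items fit, which gives the lower bound on $P$.
The multisets of at most $m-1$ items from $\{1,\dots,r-1,K\}$ are reduced.
By Lemma~\ref{lem:reduced}, any two of them are distinguished on $m-1$ bins by some $F$,
and hence on $m$ bins by $F+\{K\}$.
This gives the lower bound on $Q$, and Lemma~\ref{lem:game} applies to it.

The number of solutions of $\sum_{i=1}^{b}in_i\le mK$ in nonnegative integers is at most
\[
 e^K\prod_{i=1}^b\frac1{1-e^{-i/m}}\le e^K\prod_{i=1}^b\Bigl(1+\frac mi\Bigr)=e^K\binom{m+b}{b}.
\]
Taking $b=K$ bounds $P$.
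A reduced history uses at most one of the values $x$ and $K-x$ for each $x<K/2$,
and uses $K/2$ at most once. These choices give a factor of at most $2^r$.
The $r$ remaining multiplicities, including that of $K$, satisfy the inequality with $b=r$.
\end{proof}

\section{Distinguishing histories}\label{sec:lower}

From now on $m/k\to0$, and we put $N=\sqrt{mK}$. Note that
\[
 m=o(N)\qquad\text{and}\qquad N=o(K).
\]
Our aim is to prove $\ln Q=(2\sqrt{\gamma_m}+o(1))N$.

We first find the limit of $\gamma_m$.
The functions $f_j$ are positive and decreasing,
and as $j$ grows they increase to the integrable function $f(y)=-\ln(1-e^{-y})$.
The integrals of $f_j$ and $f$ over $[u,2u]$ vanish as $u\to0$ and as $u\to\infty$,
so their maxima are attained at critical points.
With $z=e^{-u}$ we have $\int_u^{2u}f=\Li_2(z)-\Li_2(z^2)$.
The critical point satisfies $(1-z^2)^2=1-z$, that is, $z=(\sqrt5-1)/2$.
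At this point the dilogarithm takes the classical values
$\Li_2(z)=\pi^2/10-\ln^2z$ and $\Li_2(z^2)=\pi^2/15-\ln^2z$ (see~\cite{Za}).
Thus $g_j$ increases to $\pi^2/30$.
So does $\gamma_m$, and $\rho_m$ increases to $1/\sqrt5$.

For the lower bound we use items from an interval $[a,2a)$, so that none is a sum of others.
With distinct items this gives the known exponent $0.361$ for subset sums~\cite{DEN,NS}.
With more bins, leaving $j$ bins free lets a continuation detect multiplicities up to $j$.

\begin{lemma}\label{lem:lower}
We have $\ln Q\ge(2\sqrt{\gamma_m}-o(1))N$.
If $4/3\le s/k\le3/2$, the same bound holds for classes of interchangeable histories.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$.
As $g_j$ converges, there is $j<m$, bounded in terms of $\eta$ alone,
with $(1-j/m)g_j\ge\gamma_m-\eta$.
Let $u$ attain the maximum defining $g_j$, and put
\[
 n=(1-\eta)(m-j)K,\qquad \beta=\sqrt{g_j/n},\qquad a=\lceil u/\beta\rceil=\Theta(N).
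\]
Independently for each integer $x\in[a,2a)$,
take $i\in\{0,\dots,j\}$ copies of $x$ with probability $e^{-i\beta x-f_j(\beta x)}$.
A given outcome $H$ has probability $\exp(-\beta\vol(H)-(g_j+o(1))/\beta)$.
Since $f_j(u)=2f_j(2u)$, integration by parts gives $\int_u^{2u}-yf_j'(y)\,dy=g_j$.
So the expected volume is
\[
 \sum_{a\le x<2a}-xf_j'(\beta x)=(1+o(1))g_j/\beta^2=(1+o(1))n,
\]
and the variance is $O(N^3)$.
By Chebyshev's inequality, there are at least $\exp((2-o(1))\sqrt{g_jn})$ outcomes
of volume $(1+o(1))n$.
As $\eta$ is arbitrary, it remains to show that they fit and to distinguish any two of them.

Let $H\ne H'$ be two of them, with $\vol(H)\le\vol(H')$.
If the volumes are equal, choose $x$ that occurs $i$ times in $H$ and fewer times in $H'$.
Otherwise let $i=0$.
Put $i$ copies of $x$ into separate bins, leave $j-i$ bins empty,
and put each remaining item of $H$ into the least loaded of the other $m-j$ bins.
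Every load is at most $(1-\eta+o(1))K+2a\le K-2a$.
Let $F$ consist of the free spaces of the $m$ bins.
Then $H+F$ fits and has volume $mK$.
All items of $F$ are at least $2a$, and one is at least $K-2a\ge3k/4$.

Suppose that $H'+F$ fits. Then the volumes are equal and all bins are full.
The $i$ items $K-x$ of $F$ lie in different bins,
and each is accompanied by items of total size $x<2a$.
This can only be a single item $x$ of $H'$, but $H'$ has fewer than $i$ of those.
So $F$ distinguishes $H$ from $H'$, and Lemma~\ref{lem:game} applies.
\end{proof}

\section{Compressing histories}\label{sec:upper}

Let $V(H)\subseteq\{0,\dots,K\}^m$ be the set of load vectors of all packings of $H$.
The searches of~\cite{BO,LR} compute these sets to decide which items can still be sent.
Since
\begin{equation}\label{eq:V}
 V(H+F)=\bigl(V(H)+V(F)\bigr)\cap\{0,\dots,K\}^m,
\end{equation}
where the sum on the right is a sumset, histories with the same $V$ are equivalent.
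Thus $Q\le D$, where $D$ is the number of distinct sets $V(H)$ of histories.

We bound $D$ in four steps.
Items far from size $N$ contribute little to the count.
Large loads are subject only to a divisibility condition.
Small loads need almost no item that is a sum of others.
Finally, we count the multisets without such items.

\subsection*{Sparse multisets}

Given constants $\eps,\delta\in(0,1)$, put $W=N/\eps$
and call the integers in $[\eps N,W]$ \emph{medium}.
A multiset of positive integers is \emph{sparse}
if it has volume at most $N^2$ and at most $\delta N$ medium values.

\begin{lemma}\label{lem:sparse}
For every $\eta>0$ we can choose $\eps$ and $\delta$
so that there are at most $e^{\eta N}$ sparse multisets.
\end{lemma}

\begin{proof}
The set of medium values can be chosen in at most $(e/\eps\delta)^{\delta N}$ ways.
For $b>0$, each sparse multiset $E$ satisfies $1\le e^{bN}e^{-b\vol(E)/N}$.
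Summing this over all multiplicities of an allowed value $x$ contributes a factor $e^{f(bx/N)}$.
So the logarithm of the count, divided by $N$, is at most
\[
 b+\frac1b\int_0^{b\eps}f+\frac1b\int_{b/\eps-b}^{\infty}f
 +\delta\ln\frac e{\eps\delta}+\delta f(b\eps).
\]
Choose first $b$, then $\eps$ and then $\delta$ small enough.
\end{proof}

For the rest of this section fix $\eta$ and such $\eps$ and $\delta$.
Implied constants depend only on them, and $N$ is large.

\subsection*{Large loads}

The next proof uses two familiar ideas:
iterated sumsets of dense sets contain long progressions~\cite{Sa},
and popular sums of pairs supply distinct summands (see~\cite{BW}).
The additional difficulty is that a bin may hold only boundedly many items,
while all bins must be filled exactly.
We handle this by gluing pairs of items into blocks of equal volume
and deciding only at the end which block goes where.

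\begin{lemma}\label{lem:cut}
There are constants $\Lambda,\kappa>0$ with the following property.
From any multiset of medium items with more than $\delta N$ values,
we can delete all copies of at most $\delta N$ values
so that the remaining multiset $M$ has a common divisor $d=O(1)$ for which the following holds.
Let $M'$ arise from $M$ by removing at most $\kappa N$ items, let $1\le b\le\kappa N$,
and let $t_1,\dots,t_b\ge\Lambda N$ be multiples of $d$ with sum $\vol(M')$.
Then $M'$ can be split into parts of volumes $t_1,\dots,t_b$.
\end{lemma}

\begin{proof}
\emph{Popular sums.}
A set of $\Omega(N)$ medium integers has $\Omega(N^2)$ two-element subsets.
They have at most $2W$ different sums, and subsets with the same sum are disjoint.
So there are $\Omega(N)$ integers, each of which is the sum of $\Omega(N)$ disjoint pairs.
Applied to the set $A$ of values of our multiset, this gives an integer $w$ such that
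\[
 Y=\{y\in A: y<w/2,\ w-y\in A\}
\]
has $\Omega(N)$ elements.
Applied to $Y$, it gives a constant $\zeta\in(0,\delta]$ and a set $S$ of $\Omega(N)$ integers,
each of which is the sum of at least $3\zeta N$ disjoint pairs from $Y$.

\emph{A progression.}
Write $S=\min S+qS_0$ with $\gcd S_0=1$, and let $\ell=\max S_0$.
Then $\ell\ge|S|-1=\Omega(N)$ and $q\ell\le2W$, so $q=O(1)$.
The image $Z$ of $S_0$ in $\Z_\ell$ contains zero, generates $\Z_\ell$
and has $\Omega(\ell)$ elements.
Kneser's theorem~\cite{TV} says that $|X+Z|\ge|X+G|+|Z+G|-|G|$
for nonempty $X\subseteq\Z_\ell$, where $G$ is the stabiliser of $X+Z$.
If $X+Z\ne\Z_\ell$, then $Z$ meets at least two cosets of $G$, and so $|X+Z|\ge|X|+|Z|/2$.
Hence, for some $h_0=O(1)$, every residue modulo $\ell$ is a sum of $h_0$ elements of $S_0$.
Adding copies of $0$ and $\ell$ shows that every integer in $[h_0\ell,(h-h_0)\ell]$
is a sum of exactly $h$ elements of $S_0$.
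Taking $h=O(1)$ large enough, we get a positive integer $\sigma_0=O(N)$ such that
\begin{equation}\label{eq:prog}
 \text{every $t\equiv\sigma_0\ (\mathrm{mod}\ q)$ in $[\sigma_0,\sigma_0+(q+2)W]$
 is a sum of exactly $h$ elements of $S$.}
\end{equation}
Repeated summands are allowed here.

\emph{The divisor.}
Call a residue class modulo $q$ \emph{heavy} if it contains at least $\zeta N/q$ elements of $A$.
Delete the values in the other classes, of which there are at most $\zeta N$.
Let $M$ be what remains, and let $d$ be the greatest common divisor of $q$ and the items of $M$.
The heavy classes generate the subgroup $d\Z/q\Z$.
A deleted value equals $y$ or $w-y$ for at most one $y\in Y$.
So each element of $S$ is still a sum of two values of $M$,
and $d$ divides $\sigma_0$ by~\eqref{eq:prog}.

\emph{Blocks and joints.}
Put $\sigma=\sigma_0+qW$. Since $q$, $h$ and $\sigma/N$ are bounded,
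we can choose the constants so that
\[
 (1+q)^2\kappa\le\zeta,\qquad 2h\kappa\le\zeta,\qquad \Lambda N\ge\sigma+(q^2+4h)W.
\]
Let $M'$ and $t_1,\dots,t_b$ be given.
Set aside disjoint $R_1,\dots,R_{b-1}\subseteq M'$,
each consisting of $q$ items from every heavy class.
Call $y\in Y$ \emph{free} if copies of both $y$ and $w-y$ remain in $M'$ outside the $R_i$.
At most $\zeta N+\kappa N+q^2\kappa N\le2\zeta N$ elements of $Y$ are not free.
So each element of $S$ is the sum of at least $\zeta N$ disjoint pairs of free elements.

For each free $y$, glue one copy of $y$ and one of $w-y$ into a \emph{block} of volume $w$.
For $i<b$, form the \emph{joint} $J_i$ from $R_i$ and $2h$ blocks,
so that $\vol(J_i)\le\Lambda N-\sigma$.
All other blocks and unglued items are \emph{fillers}.
Their volumes are multiples of $d$ and are at most $2W$.

\emph{Placing the joints.}
Let $\tau_i=t_1+\dots+t_i$.
We arrange the fillers and joints in a row so that the volume $\pi_i$ preceding $J_i$ satisfies
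\[
 \sigma\le\tau_i-\pi_i\le\sigma+2W.
\]
Once $J_{i-1}$ is placed, the row has volume at most $\tau_{i-1}+\vol(J_{i-1})\le\tau_i-\sigma$.
For $i=1$ the empty row satisfies the same bound.
Append fillers until the volume is at least $\tau_i-\sigma-2W$, and then append $J_i$.
The fillers do not run out, since together with $J_1,\dots,J_{i-1}$ they have volume
$\tau_b-\sum_{l=i}^{b-1}\vol(J_l)\ge\tau_i$.
Unused fillers go at the end.

\emph{Cutting the joints.}
Consider $i=1,\dots,b-1$ in turn.
As $d$ divides $\tau_i-\pi_i-\sigma_0$, some at most $q$ items of $R_i$
have a sum $v\equiv\tau_i-\pi_i-\sigma_0\pmod q$, and $0\le v\le qW$.
By~\eqref{eq:prog}, $\tau_i-\pi_i-v$ is a sum of $h$ elements of $S$.
Write these greedily as sums of pairs of free elements, never reusing an element.
This is possible because fewer than $2hb\le\zeta N$ elements are used over all $i$.

Now permute the blocks outside $J_1,\dots,J_{i-1}$
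so that the blocks of the $2h$ chosen elements lie in $J_i$.
All blocks have the same volume, so no $\pi_l$ changes.
Unglue these blocks, and move the chosen elements and the chosen items of $R_i$
to the front of $J_i$.
The row now has a prefix of volume exactly $\tau_i$.
Cutting it at these $b-1$ places gives the required parts.
\end{proof}

\subsection*{Small loads}

Put $\lambda=\Lambda N$.
Let $T_j(M)$ be the set of $j$-tuples of integers in $[0,\lambda)$
that are the volumes of $j$ disjoint, possibly empty, submultisets of $M$.
Call a set \emph{primitive} if none of its elements is a sum of two or more of its elements,
with repetition allowed.

We use Green's removal lemma~\cite{Gr}.
It states that for every $\nu\ge3$ and $\xi>0$ there is $\xi'>0$ with the following property.
If $A_1,\dots,A_\nu$ are subsets of a finite abelian group $G$
and $a_1+\dots+a_\nu=0$ has at most $\xi'|G|^{\nu-1}$ solutions with $a_i\in A_i$,
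then deleting at most $\xi|G|$ elements from each $A_i$ destroys all solutions.
We take $G$ cyclic of order $\lfloor2N/\eps^3\rfloor+1$,
so that the equations below have the same medium solutions in $G$ as in $\Z$.

\begin{lemma}\label{lem:core}
Let $M$ be a multiset of medium items with $\vol(M)\le N^2$, and let $1\le j\le m$.
Then $T_j(M)=T_j(C+E')$ for some $C+E'\subseteq M$,
where $E'$ is sparse and $C$ has a primitive set of values and multiplicities at most $j$.
\end{lemma}

\begin{proof}
Choose a minimal $M^*\subseteq M$ with $T_j(M^*)=T_j(M)$, and let $A$ be its set of values.
For each $x\in A$, minimality gives a tuple in $T_j(M^*)$
whose every realisation uses all copies of $x$.
Fix one realisation and let $X_x$ be the set of values it uses.
Then $|X_x|\le j\lambda/(\eps N)=O(m)$.

Let $2\le h\le\eps^{-2}$ and $x=x_1+\dots+x_h$ with distinct $x_i\in A$.
Some $x_i$ lies in $X_x$, since otherwise the $x_i$ could replace a copy of $x$ in the realisation.
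For each $x$ there are thus $O(mN^{h-2})$ such solutions,
and $O(N^{h-2})$ more with a repeated summand.
The total over all $x$ is $O(mN^{h-1})=o(N^h)$.
By the removal lemma, deleting $o(N)$ elements of $A$ destroys all solutions for all these $h$.
What remains is primitive, because a sum of more than $\eps^{-2}$ medium integers is not medium.

Let $B$ be the set of values occurring more than $j$ times in $M^*$.
For $x\in B$, one part of the fixed realisation contains two copies of $x$.
So if $2x=y+z$ with distinct $y,z\in B$, then $y$ or $z$ lies in $X_x$.
Hence $y+z-2x=0$ has $O(mN)=o(N^2)$ solutions in $B$,
and $o(N)$ deletions from the sets $B$, $B$ and $-2B$ destroy them all.
These deletions must destroy the $|B|$ solutions with $x=y=z$, so $|B|=o(N)$.

Let $E'$ consist of all copies in $M^*$ of the values deleted from $A$ and of the values in $B$,
and let $C$ be the rest of $M^*$.
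The bounds $o(N)$ are uniform in $M$ and $j$, so $E'$ is sparse for large $N$.
\end{proof}

\subsection*{Counting}

The elements of a primitive set are pairwise incongruent modulo each of its elements.
This is the usual bound on the number of minimal generators of a numerical semigroup.
We combine it with the container method of Kleitman and Winston~\cite{KW}.

\begin{lemma}\label{lem:count}
Uniformly in $j\ge1$ and $0<\theta\le2$,
there are at most $\exp(2\sqrt{g_j\theta}\,N+o(N))$ multisets of medium items
with a primitive set of values, multiplicities at most $j$ and volume at most $\theta N^2$.
\end{lemma}

\begin{proof}
We first construct $\exp(O(N^{3/4}\log N))$ sets, called \emph{containers},
such that every primitive set $A$ of medium integers lies in one of them.
For some $a$, each container consists of at most $a$ integers greater than $a$
and $O(N^{3/4})$ further medium integers.

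Let $R=\lceil\sqrt N\rceil$. If $|A|<R$, let $A$ be its own container.
Otherwise let $a_1<\dots<a_R=a$ be its smallest elements.
Form a graph on the integers in $(a,W]$ by joining those that are congruent modulo some $a_i$.
The rest of $A$ is independent in this graph.

Let $U$ be a set of more than $a+N^{3/4}$ vertices.
For each $i$ it contains at least $N^{3/4}$ pairs that are congruent modulo $a_i$.
A pair $y<x$ is counted for at most $\eps^{-2}$ indices $i$,
because $(x-y)/a_i$ is then an integer in $[1,\eps^{-2}]$ that determines $i$.
So $U$ spans at least $\eps^2N^{5/4}$ edges,
and some vertex of $U$ has at least $\eps^3N^{1/4}$ neighbours in $U$.

Start with $U$ equal to the whole vertex set.
While $|U|>a+N^{3/4}$, remove the smallest vertex of maximum degree within $U$.
If that vertex belongs to $A$, record it and remove its neighbours too.
At most $\eps^{-4}N^{3/4}$ vertices are recorded.
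Together with $a_1,\dots,a_R$ they determine the whole run.
The container consists of the $a_i$, the recorded vertices and the final $U$.
It contains $A$ and has the required form, and the number of containers is as claimed.

Now put $\beta=\sqrt{g_j/\theta}/N$.
As $\beta N\ge\sqrt{g_1/2}$, we have $f_j(\beta x)\le f(\beta\eps N)=O(1)$ for medium $x$.
Since $f_j$ decreases, every container $Z$ satisfies
\[
 \sum_{x\in Z}f_j(\beta x)\le\int_a^{2a}f_j(\beta x)\,dx+O(N^{3/4})
 \le\frac{g_j}\beta+O(N^{3/4}).
\]
The number of our multisets with values in $Z$ is at most
$\exp(\beta\theta N^2+\sum_{x\in Z}f_j(\beta x))$.
Finally, $\beta\theta N^2=g_j/\beta=\sqrt{g_j\theta}\,N$.
\end{proof}

\begin{lemma}\label{lem:upper}
We have $\ln D\le(2\sqrt{\gamma_m}+o(1))N$.
\end{lemma}

\begin{proof}
There are at most $e^{\eta N}$ sparse histories.
For any other history $H$, apply Lemma~\ref{lem:cut} to its medium items.
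This gives $d$ and $H=E+M$ with $E$ sparse.
We claim that $t\in\{0,\dots,K\}^m$ lies in $V(M)$ if and only if
\begin{enumerate}
\item its coordinates are multiples of $d$ with sum $\vol(M)$, and
\item its coordinates below $\lambda$ are the volumes of disjoint submultisets of $M$.
\end{enumerate}
Necessity is clear.
Conversely, the submultisets in the second condition contain $O(m)\le\kappa N$ items.
Lemma~\ref{lem:cut} splits the rest of $M$ among the other coordinates,
of which there are at most $m\le\kappa N$.
If there are none, the first condition shows that no item is left.

Let $j$ be the largest number of coordinates below $\lambda$
in a vector of $\{0,\dots,K\}^m$ with sum $\vol(M)$. Then
\[
 \vol(M)\le(m-j)K+j\lambda\le\theta N^2,\qquad\text{where }\theta=1-\frac jm+\frac\lambda K.
\]
Since $\lambda=o(K)$, we have $g_j\theta\le\gamma_m+o(1)$ for $1\le j\le m$.
By the claim and~\eqref{eq:V}, the set $V(H)$ is determined by $E$, $d$, $\vol(M)$
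and, if $j\ge1$, the set $T_j(M)$.
The latter is determined by the multisets $C$ and $E'$ of Lemma~\ref{lem:core}.
There are $O(N^2)$ choices of $d$ and $\vol(M)$, and these fix $j$.
Lemmas~\ref{lem:sparse} and~\ref{lem:count} now give
\[
 D\le e^{\eta N}+O(N^2)\,e^{2\eta N}\exp\bigl((2\sqrt{\gamma_m}+o(1))N\bigr),
\]
and $\eta$ was arbitrary.
\end{proof}

\section{Faster search}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
Lemmas~\ref{lem:lower} and~\ref{lem:upper} show that
$\ln Q$ and $\ln D$ are both $(2\sqrt{\gamma_m}+o(1))N$.

To estimate $P$ we use the Hardy--Ramanujan formula $\ln p(n)\sim\pi\sqrt{2n/3}$~\cite{HR}.
Clearly $P\le(mK+1)p(mK)$.
For fixed $\eta\in(0,1)$, every multiset with items at most $\eta K$
and volume at most $(1-\eta)mK$ fits, by always using the least loaded bin.
Every partition of $\lfloor(1-\eta)mK\rfloor$ is the union of such a multiset
and a multiset of parts larger than $\eta K$.
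As $N=o(K)$, the latter is eventually sparse for any fixed $\eps$ and $\delta$,
so Lemma~\ref{lem:sparse} leaves $e^{o(N)}$ choices for it.
Hence $\ln P=(\pi\sqrt{2/3}+o(1))N$, and $Q$ and $D$ are both $P^{\rho_m+o(1)}$.
The limit of $\rho_m$ was found in Section~\ref{sec:lower}.

To solve the game, run the minimax search with a cache indexed by
the sorted vector $L$ and the set of sorted vectors in $V(H)$.
By~\eqref{eq:V} this index can be updated without knowing $H$,
and $H$ fits exactly when $V(H)$ is nonempty.
The number of sorted vectors with $m$ entries in $\{0,\dots,2k\}$ is
\[
 \binom{2k+m}{m}=\exp\bigl(O(m\ln(k/m))\bigr)=e^{o(N)}.
\]
So there are at most $De^{o(N)}$ indices, each of size $e^{o(N)}$.
Each is evaluated once, by trying at most $k2^m$ moves of \adversary and $m$ replies to each.
With the cache stored in a balanced search tree,
the total time is $De^{o(N)}=P^{\rho_m+o(1)}$.
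\end{proof}

The order $\le$ of~\cite{Li} does not by itself guarantee a saving of this kind.
Suppose that $H\le H'$ and that the two have the same volume and the same number of items.
Then each item of $H'$ is filled by exactly one item of $H$, so $H=H'$.
Hence there are at least $P/(mK+1)^2=P^{1-o(1)}$ pairwise incomparable histories,
although a particular run need not meet them all.
In the range of Theorem~\ref{thm:fine} they fall into at most $P^{1/\sqrt5+o(1)}$ classes,
and the sets $V(H)$ already achieve the optimal exponent.

\end{document}
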